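# Oblivious First-Order Algorithms Have Polylogarithmic Stopping Complexity in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A first-order algorithm is *oblivious* if its iterates are affine functions of past gradients, with coefficients fixed in advance. Arjevani and Shamir proved that, in every dimension, such algorithms need $\Omega(\sqrt{L/\epsilon})$ iterations on $L$-smooth convex functions, and $\tilde\Omega(\sqrt\kappa\ln(1/\epsilon))$ iterations when the condition number is $\kappa$. These bounds concern an iterate whose index is prescribed. We show that they collapse once the algorithm may stop upon seeing a small gradient. For every $d$, we construct one deterministic oblivious algorithm which, on every smooth convex function over $\mathbb R^d$, reaches relative accuracy $\epsilon$ within $(d+\log(1/\epsilon))^{O(d)}$ iterations. Its updates use no projections, normalizations, inner products or function values. The result extends to Lipschitz monotone equations. It also shows that, in fixed dimension, $O(\log\log(1/\epsilon))$ bits of side-information make the *last* iterate equally fast. The proof turns any failure of a linear iteration into a device that computes the sign function, and runs the ellipsoid method on this device.

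## 1 Introduction

A basic question about first-order optimization is how much is lost by fixing all step sizes before the objective is seen. We study it for the problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is convex, $L$-smooth, and has a minimizer $x^*$ with $\|x^*\|\le R$. If $f$ is also $\mu$-strongly convex, we write $\kappa=L/\mu$.

In the oracle model [12], the complexity of this problem has two regimes. In high dimension, accelerated gradient descent [13] is optimal, and reaches error $\epsilon LR^2$ in $O(1/\sqrt\epsilon)$ iterations. In low dimension, cutting-plane methods need only $\mathrm{poly}(d)\log(1/\epsilon)$ iterations. Accelerated gradient descent is a linear recursion with predetermined coefficients, whereas cutting-plane methods process the gradients in a highly nonlinear way.

Arjevani and Shamir [1] formalized this distinction through oblivious $p$-CLI algorithms, whose coefficients are arbitrary matrices that may depend on time, $L$ and $\mu$. They proved the lower bounds
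$$\Omega(1/\sqrt\epsilon)\quad(\mu=0),\qquad\qquad \tilde\Omega(\sqrt\kappa\ln(1/\epsilon))\quad(\mu>0),\tag{1}$$
for every dimension and every memory size $p$. Related bounds were later proved for finite sums [2] and games [6]. The natural interpretation, made explicit in [2], is that obliviousness prevents an algorithm from benefiting from low dimension. This interpretation leaves two issues open:

- The bounds in (1) concern the $k$-th iterate for a prescribed $k$. Usually, an algorithm is run until its gradient is small. Oracle lower bounds allow for such a test, and (1) does not.
- The bounds in (1) allow only $L$ and $\mu$ as side-information. The faster algorithms discussed in [1] require exact spectral information about a quadratic objective. This does not tell us how much information is needed for general convex functions.

For structured objectives, partial answers are known. Kelner et al. [9] consider sums of a few well-conditioned functions on orthogonal subspaces. They obtain a polylogarithmic dependence on $\kappa$ by nesting steps of different sizes, even when the individual scales are unknown. A general convex function has no such decomposition, and its curvature can vary with both location and scale. To our knowledge, no oblivious algorithm was known to improve on the order of (1) for the full class, even for the best iterate in fixed dimension. Recent work gives best-iterate lower bounds for plain gradient descent [8], and separates the best and last iterates of particular learning dynamics in games [4]. The separation we prove is between one oblivious algorithm and the last iterate of all oblivious algorithms.

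Our contributions are as follows:

- In Section 3, we give a deterministic oblivious algorithm that passes the gradient test within $(d+\log(1/\epsilon))^{O(d)}$ iterations on every smooth convex function. In fixed dimension, this is an exponential improvement over (1), and is within a fixed power of the oracle complexity.
- In Section 4.1, we show that $O(d\log(d+\log(1/\epsilon)))$ bits of side-information give the same bound for the iteration complexity as defined in [1].
- In Section 4.2, we give a schedule that needs no side-information and whose best iterate has error $\exp(-N^{\Omega(1/d)})$ after $N$ steps. We also show that, on quadratics, the dependence on $d$ can be made polynomial.

## 2 Framework

### 2.1 Definitions

We work with a general operator $F:\mathbb R^d\to\mathbb R^d$, whose coordinates are denoted by $F_i$. It is *$\mu$-strongly monotone* if
$$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2\quad\text{for all }x,y,$$
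and *monotone* if this holds with $\mu=0$. Let $\mathcal M(d,L,R)$ be the class of monotone $L$-Lipschitz operators that have a zero $x^*$ with $\|x^*\|\le R$. It contains the gradients of the functions above, and the operators of smooth convex-concave saddle-point problems with a solution in this ball. Throughout, $\log=\log_2$.

**Definition 1 (Oblivious algorithm).** An oblivious algorithm consists of vectors $b_k\in\mathbb R^d$ and matrices $A_{kj}\in\mathbb R^{d\times d}$, chosen independently of $F$. Its iterates are
$$x_k=b_k+\sum_{j<k}A_{kj}F(x_j),\qquad k=1,2,\dots\tag{2}$$

**Definition 2 (Stopping complexity).** The stopping complexity of an oblivious algorithm at accuracy $\epsilon$ is the least $N$ such that, for every $F\in\mathcal M(d,L,R)$, some $k\le N$ satisfies
$$\|F(x_k)\|\le\epsilon LR\quad\text{and}\quad\|x_k\|\le2R.\tag{3}$$

The test (3) has no effect on the iterates. If $F=\nabla f$, it certifies $f(x_k)-f(x^*)\le3\epsilon LR^2$. If $F$ is $\mu$-strongly monotone, it certifies $\|x_k-x^*\|\le\epsilon\kappa R$.

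### 2.2 Relation to $p$-CLIs and Scope of Work

The first $N$ steps of (2) form an oblivious $p$-CLI with $p=N+O(1)$, initialized at $e_1$. One register holds $e_1$ and supplies the vectors $b_k$, and the others accumulate the future iterates. Constant terms are also allowed explicitly in [2].

The bounds (1) apply to (2). Indeed, on the functions $\frac\eta2\|x-x^*\|^2$ used in [1], the iterate $x_k$ is affine in $x^*$. Taking half the difference of the runs for $x^*=\pm Re_1$ removes the constant terms. Thus we keep both the algorithms and the functions of [1], and change only the requirement that the output index be prescribed.

Our results concern complexity in exact arithmetic, and the algorithm is not practical. It uses non-scalar coefficients, some of them enormous, and many of its iterates lie far from $x^*$.

## 3 Upper Bounds on the Stopping Complexity of Oblivious Algorithms

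Our main result is the following.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $d\ge1$, $L,R>0$ and $\epsilon\in(0,1/2]$, some deterministic oblivious algorithm has stopping complexity at most*
$$\big(d+\log(1/\epsilon)\big)^{Cd}$$
*on $\mathcal M(d,L,R)$.*

For fixed $d$, the comparison with (1) is as follows.

| Goal | Prescribed iterate [1] | With the test (3) |
|---|---|---|
| $f(x)-f(x^*)\le\epsilon LR^2$ | $\Omega(1/\sqrt\epsilon)$ | $\mathrm{polylog}(1/\epsilon)$ |
| $\Vert x-x^*\Vert\le\epsilon R$, with $\kappa\ge2$ | $\Omega(\sqrt\kappa\ln(1/\epsilon))$ | $\mathrm{polylog}(\kappa/\epsilon)$ |

The bound in Theorem 1 remains $\epsilon^{-o(1)}$ as long as $d=o(\log(1/\epsilon)/\log\log(1/\epsilon))$.

The proof is in Appendix A.1, and we sketch it here. Suppose first that $d=1$ and that $F$ has been regularized to be strongly monotone. Thanks to the stopping test, we may try a short list of algorithms one after another. We can therefore guess, up to a factor of two, the slope $a$ of $F$ at a suitable very large scale. We then run $x\leftarrow x-F(x)/(32a)$.

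If all secant slopes along the trajectory are comparable to $a$, this converges quickly. Otherwise, near some iterate and at some scale, $F$ is much steeper or much flatter than $a$. We cannot afford to guess this location, but we can guess the *index* of the iterate. This gives us access to a place where $F$ is strongly nonlinear.

From this nonlinearity we build an approximate sign function with an exponentially large range. At a steep point, a rescaled symmetric difference of $F$ pulls large inputs towards one of two intervals, according to their sign. At a flat point, weighted sums of values of $F$ approximate the maps $t$ and $t^3$, and these also yield a sign function. The second construction can fail, but only by exposing a steep point. Once signs are available, we can multiply to high precision and run the ellipsoid method.

In higher dimension, the nonlinearity may be hidden in directions of small curvature. We therefore eliminate the coordinates one at a time, and show that every failure produces a witness further along a chain of length $3d$.

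Several ingredients come from elsewhere. Extracting monomials from a mollified nonlinearity is the idea behind the universal approximation theorem of Leshno et al. [10]. Multiplication by tent maps is due to Yarotsky [14]. The ellipsoid method is classical [7, 12], and nested solvers appear in [3, 9]. The new step is to obtain a reliable nonlinear operation from an unknown, adversarial operator, using very few guesses, whenever the linear iteration fails.

## 4 Side-Information in Oblivious Optimization

### 4.1 A Few Bits Suffice for the Last Iterate

In [1], the coefficients may depend on side-information $I(F)$, which is supplied before the run. The proof of Theorem 1 gives the following statement, in which there is no stopping test.

**Theorem 2.** *In the setting of Theorem 1, there is a side-information map $I$ on $\mathcal M(d,L,R)$ with*
$$O\big(d\log(d+\log(1/\epsilon))\big)$$
*bits, and an oblivious algorithm with coefficients depending on $I(F)$, such that (3) holds for all $k\ge(d+\log(1/\epsilon))^{Cd}$.*

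In particular, in fixed dimension, $O(\log\log\kappa)$ bits reduce the cost of reaching distance $R/2$ from $\Omega(\sqrt\kappa)$ to $\mathrm{polylog}(\kappa)$. This holds for all smooth strongly convex functions.

### 4.2 No Side-Information, and Quadratic Objectives

For the best iterate, even $L$, $R$ and $\epsilon$ can be dispensed with.

**Corollary 1.** *There is an absolute constant $c>0$ such that, for every $d$, a single infinite oblivious algorithm satisfies*
$$\min_{k\le N}f(x_k)-\min f\le\exp(-N^{c/d})$$
*for every convex $f:\mathbb R^d\to\mathbb R$ with a Lipschitz gradient and a minimizer, and all $N\ge N_0(f)$.*

**Proof.** Concatenate the algorithms of Theorem 1 with $L=R=2^j$ and $\epsilon=2^{-4j-2}$, for $j=1,2,\dots$. For all large $j$, block $j$ contains a point with error at most $2^{-j}$. The first $j$ blocks have at most $j(d+4j+2)^{Cd}$ iterates. ∎

The hard instances in [1] are quadratic. The next result, proved in Appendix A.2, shows that in any dimension quadratics can force only a polynomial gap between oblivious and general algorithms once stopping is allowed.

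**Theorem 3.** *For all $d,L,\mu,R$ and $\epsilon\in(0,1/2]$, there is an oblivious algorithm with $d^{O(1)}\log(2\kappa)\log(1/\epsilon)$ iterates such that, for every affine $\mu$-strongly monotone $F\in\mathcal M(d,L,R)$, some iterate is within $\epsilon R$ of $x^*$.*

## 5 Summary

The dimension-independent bounds (1) rely on prescribing the output time as well as the coefficients. If only the coefficients are prescribed, smooth convex minimization and Lipschitz monotone equations have polylogarithmic complexity in every fixed dimension.

We do not know whether the exponent in Theorem 1 must grow with $d$. By Theorem 3, a proof that it must would need nonlinear operators. We also leave open whether Theorem 1 holds with scalar coefficients, or with a constant number of registers.

## Appendix A: Proofs

### A.1 Proof of Theorems 1 and 2

**Conventions.** A *program* is a fixed finite sequence of instructions. Each instruction either forms a fixed affine function of the inputs and earlier values, or evaluates $F$ at a vector of earlier values. There is no branching. The *cost* is the number of evaluations of $F$. The evaluation points of a program without inputs have the form (2).

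Let $n\ge d$ be an integer and put $\Lambda=2^n$. We write $\mathrm{poly}$ for a quantity bounded by $n^{O(1)}$, with an absolute exponent. We take $n$ larger than an absolute constant, so that each of the finitely many such bounds below is at most $\Lambda$.

A continuous strongly monotone operator on a Euclidean space has a unique zero [5]. Call $F$ *normalized* if it is $1$-strongly monotone and $\sqrt\Lambda$-Lipschitz, and its zero satisfies $\|x^*\|\le1$. A *solution* is a point within $1/\Lambda$ of $x^*$. We will prove the following.

**Proposition 1.** *There is a list of $n^{O(d)}$ programs without inputs, each of cost $n^{O(d)}$, such that for every normalized $F$ one of them outputs a solution.*

To deduce the theorems, let $G\in\mathcal M(d,L,R)$ and set
$$F(y)=y+\frac{2\,G(Ry)}{\epsilon LR}.$$
This operator is $1$-strongly monotone and $(1+2/\epsilon)$-Lipschitz. Let $y^*$ be its zero, and let $Ry_0$ be a zero of $G$ with $\|y_0\|\le1$. Monotonicity of $G$ gives $\langle y^*,y^*-y_0\rangle\le0$, so $\|y^*\|\le1$. Hence $F$ is normalized for some $n=O(d+\log(1/\epsilon))$ with $\sqrt\Lambda\ge1+2/\epsilon$. For any solution $y$, we have $\|Ry\|\le2R$ and
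$$\|G(Ry)\|\le\tfrac12\epsilon LR\|y^*\|+LR/\Lambda\le\epsilon LR.$$

For Theorem 1, run the programs in succession, including each output as an iterate. For Theorem 2, let the side-information be the index of a successful program, run it, and repeat its output forever.

It remains to prove Proposition 1. Fix a normalized $F$, and let $m=\mathrm{poly}$, $m\ge n$, be the integer supplied by Lemma 3 in Appendix B.

**Step 1: Eliminating coordinates.** For $0\le i\le d$ and $z\in\mathbb R^i$, let $x^i(z)$ be the unique point whose first $i$ coordinates are $z$ and at which $F_{i+1},\dots,F_d$ vanish. Thus $x^0=x^*$ and $x^d(z)=z$. For $x=x^i(z)$ and $x'=x^i(z')$,
$$\|x-x'\|^2\le\sum_{j\le i}\big(F_j(x)-F_j(x')\big)(z_j-z'_j)\le\sqrt\Lambda\,\|x-x'\|\,\|z-z'\|.$$
So $x^i$ is $\sqrt\Lambda$-Lipschitz, and for $i\ge1$ the function $g_i(z)=F_i(x^i(z))$ is $\Lambda$-Lipschitz. The first inequality also shows that the difference quotients of $g_i$ in its last variable are at least $1$. Moreover, $g_i(x_1^*,\dots,x_i^*)=0$, and $x^{i-1}(u)=x^i(u,t^*)$, where $t^*$ is the root of $g_i(u,\cdot)$.

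Define the slopes
$$s_i(z,r)=\frac{g_i(z+re_i)-g_i(z-re_i)}{2r}\in[1,\Lambda].$$
The function $r\mapsto r\,s_i(z,r)$ is increasing, and
$$|s_i(z,r)-s_i(0,r)|\le\Lambda\|z\|/r.\tag{4}$$

**Step 2: Reference scales.** Set
$$W_i=2^{10mni},\qquad Z_i=8\Lambda W_{i-1},\qquad\delta_i=\Lambda^{-5i-1},\qquad\omega_i=\Lambda^2\delta_i.$$
For $1\le i\le d$, choose a scale $R_i$ as follows. Start with $R_i=2\Lambda Z_i$. While some power of two $r\in[R_i,2^{4m}R_i]$ has $s_i(0,r)>2s_i(0,R_i)$, replace $R_i$ by $r$. Since slopes lie in $[1,\Lambda]$, there are at most $n$ replacements. Consequently,
$$R_i\ge2\Lambda Z_i,\qquad 2^{4m}R_i\le W_i.$$
Let $a_i$ be the largest power of two not exceeding $s_i(0,R_i)$. Using the monotonicity of $r\,s_i(0,r)$ to pass from powers of two to all $r$, we get
$$s_i(0,R_i)\ge a_i\ge1,\qquad s_i(0,r)\le8a_i\quad\text{for } r\in[R_i,2^{4m}R_i].\tag{5}$$
Each pair $(a_i,R_i)$ has $\mathrm{poly}$ possible values. We let our programs depend on these pairs, and enumerate them at the end.

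Call a point $z\in\mathbb R^i$

- *steep* if $\|z\|\le2^{m+1}R_i$ and $s_i(z,r)>32a_i$ for some $r\in[\omega_i,4R_i]$;
- *flat* if it is not steep, $\|z\|\le Z_i$, and $s_i(z,r)<a_i/32$ for some $r\in[\omega_i,Z_i]$.

**Step 3: The linear solver.** Choose $K=\mathrm{poly}$ with $2\Lambda W_d(1-2^{-11})^K\le\omega_d$. We define programs $X_i$ intended to approximate $x^i$. Put $X_d(z)=z$. On input $u\in\mathbb R^{i-1}$, the program $X_{i-1}$ computes
$$t_0=0,\qquad t_{k+1}=t_k-\frac{F_i(X_i(u,t_k))}{32a_i}\quad(0\le k<K),$$
and returns $X_i(u,t_K)$. Each $X_i$ has cost at most $(K+1)^d$.

Say that $X_i$ *fails at $z$* if $\|z\|\le W_i$ and $\|X_i(z)-x^i(z)\|>\delta_i$. If $\|z\|\le W_i$ and $X_i$ does not fail at $z$, then
$$|F_i(X_i(z))-g_i(z)|\le\omega_i/\Lambda.\tag{6}$$

**Lemma 1.** *If $X_{i-1}$ fails at $u$, then either $X_i$ fails at some $(u,t_k)$, or some midpoint $(u,(t_k+t_{k+1})/2)$ is steep or flat.*

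**Proof.** Suppose that neither alternative holds. Write $W=W_{i-1}$, $a=a_i$, $\omega=\omega_i$ and $\gamma_k=|g_i(u,t_k)|$. Then $\gamma_0\le\Lambda(W+1)\le2\Lambda W$. We show that $\gamma_k\le2\Lambda W$ implies
$$\gamma_{k+1}\le\max\{(1-2^{-11})\gamma_k,\ 67\Lambda\omega\},\tag{7}$$
and hence also $\gamma_{k+1}\le2\Lambda W$.

We have $|t_k|\le\gamma_k+\gamma_0\le4\Lambda W$, so (6) applies to $\tilde g=F_i(X_i(u,t_k))$. Put
$$r=|t_{k+1}-t_k|/2=|\tilde g|/(64a).$$
Both $r$ and the norm of the midpoint are at most $Z_i$.

If $r<\omega$, then $\gamma_k\le65\Lambda\omega$, and so $\gamma_{k+1}\le\gamma_k+2r\Lambda\le67\Lambda\omega$.

If $r\ge\omega$, then $\gamma_k\ge63\omega$. Since the midpoint is neither steep nor flat, the secant slope $s$ between $t_k$ and $t_{k+1}$ lies in $[a/32,32a]$. From $g_i(u,t_{k+1})=g_i(u,t_k)-s\tilde g/(32a)$ we get
$$\gamma_{k+1}\le(1-2^{-10})\gamma_k+\omega/\Lambda\le(1-2^{-11})\gamma_k.$$

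This proves (7), and therefore $|t_K-t^*|\le\gamma_K\le67\Lambda\omega$. As $\|(u,t_K)\|\le W_i$, we conclude that
$$\|X_{i-1}(u)-x^{i-1}(u)\|\le\delta_i+67\Lambda^2\omega_i\le\Lambda^5\delta_i=\delta_{i-1},$$
a contradiction. ∎

**Step 4: From one failure to the next.** We call $z\in\mathbb R^i$ a *witness*

- of rank $3i-2$ if it is flat;
- of rank $3i-1$ if it is steep;
- of rank $3i$ if $X_i$ fails at $z$.

There is no witness of rank $3d$, since $X_d$ is exact.

**Lemma 2.** *For each rank there is a list of $\mathrm{poly}$ programs, each of cost $\mathrm{poly}\cdot(K+1)^d$, that depends on $F$ only through the pairs $(a_j,R_j)$ and has the following property. For every witness $z$ of that rank, some program in the list, on input $z$, outputs a solution or a witness of larger rank.*

**Proof.** For rank $3(i-1)$, run $X_{i-1}$ and output one of the points in Lemma 1.

Now let $z\in\mathbb R^i$ be steep or flat. We apply the lemmas of Appendix B to $\psi(y)=g_i(z+ye_i)$, with $\omega=\omega_i$. We evaluate $\psi(y)$ approximately as $F_i(X_i(z+ye_i))$.

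If $z$ is steep, take $P=2^{2m+1}R_i$. By (4), (5) and $\Lambda\le2^m$,
$$s_i(z,r)\le8a_i+1\le9a_i\qquad\text{for } r\in[P,2^{m+1}P].$$
Some smaller scale has slope above $32a_i$, so Lemma 4 applies.

If $z$ is flat, take $P=R_i$ and $a=a_i$. By (4) and (5), $s_i(z,P)\ge a_i-1/2\ge a_i/2$. Round the radius in the definition of flatness down to a power of two $r_0\ge\omega_i$. Then $s_i(z,r_0)\le a_i/16$. Since $z$ is not steep, Lemma 5 applies.

In both cases, $|y|\le2^{m+1}P$ implies $\|z+ye_i\|\le2^{4m}R_i\le W_i$. By (6), an evaluation at such a $y$ is accurate in the sense of Appendix B unless $z+ye_i$ is a witness of rank $3i$.

Run the program $E$ of Lemma 3, using as its black box the program supplied by Lemma 4 or Lemma 5. If every call is valid, one of the outputs of $E$ is a solution. If some call is invalid, then one of the following occurred during that call:

- An argument passed to $X_i$ was a witness of rank $3i$.
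- The point $z$ is flat and (10) failed for some $j$. Then $z+y_je_i$ has norm at most $Z_i+2^mR_i\le2^{m+1}R_i$, and its slope at radius $2\rho\in[\omega_i,4R_i]$ exceeds $32a_i$. So it is steep, and has rank $3i-1$.

For each program in the list of Lemma 4 or 5, this gives $\mathrm{poly}$ candidate points: the outputs of $E$, the arguments passed to $X_i$, and the points $z+y_je_i$. Each is a fixed affine function of computed values. We include one program for each candidate. ∎

We can now finish the proof of Proposition 1. Either $X_0$ outputs a solution, since $\delta_0=1/\Lambda$, or the empty vector is a witness of rank $0$. In the latter case, a composition of at most $3d$ programs from Lemma 2 outputs a solution.

Form the list of $X_0$ and all such compositions with matching input and output dimensions, over all possible values of the pairs $(a_i,R_i)$. This list does not depend on $F$. It has $n^{O(d)}$ members, each of cost $n^{O(d)}$. ∎

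### A.2 Proof of Theorem 3

Rescale so that $\mu=1$, and write $F(x)=Q(x-x^*)$. The singular values of $Q$ lie in $[1,\kappa]$, and its symmetric part is positive definite. Hence $1\le\det Q\le\kappa^d$.

A program can multiply any computed scalar $t$ by an entry of $Q$, because $Q_{ab}t=F_a(te_b)-F_a(0)$. By [11], the determinant of a matrix of order at most $d$ is the sum, over the source-to-sink paths of a fixed acyclic graph of size $d^{O(1)}$, of the products of the edge labels. Each label is a constant or a matrix entry. Propagating a scalar through this graph multiplies it by the determinant. Applying this to the minors of $Q$ gives a program of cost $d^{O(1)}$ for $v\mapsto\operatorname{adj}(Q)v$.

For each $j=0,\dots,\lceil d\log\kappa\rceil$, start at $0$ and perform $\lceil\log(1/\epsilon)\rceil$ steps of
$$x\leftarrow x-2^{-j}\operatorname{adj}(Q)F(x).$$
Each step multiplies $x-x^*$ by $1-2^{-j}\det Q$. For some $j$, this factor lies in $[0,1/2]$. ∎

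## Appendix B: Technical Lemmas

The first lemma shows that a crude sign function suffices for optimization. The other two construct one.

Consider a black box that receives $t\in\mathbb R$ and returns a number $\sigma(t)$. Given $m$, a call with $|t|\le1$ is *valid* if
$$|\sigma(t)|\le1,\qquad\text{and}\qquad\operatorname{sgn}(t)\,\sigma(t)\ge3/4\ \text{ whenever }|t|\ge2^{-m}.$$
Calls with $|t|>1$ are always considered valid.

**Lemma 3.** *There are an integer $m$ with $n\le m\le\mathrm{poly}$, and a program $E$ with $\mathrm{poly}$ instructions, black-box calls and outputs, with the following property. If $F$ is normalized and all calls are valid, then one of the outputs of $E$ is a solution.*

**Proof.** We first allow exact multiplication, and then remove it.

*An ellipsoid method without division.* Let $\tau=1/(4d)$, $T=50d^2n$, $x_0=0$ and $B_0=2I$. For $k<T$, obtain $\xi_k$ by applying the map $\xi\mapsto\xi(3-\|\xi\|^2)/2$ exactly $20T$ times to $2^{-4T}B_k^\top F(x_k)$. Then set
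$$x_{k+1}=x_k-\tau B_k\xi_k,\qquad B_{k+1}=(1+\tau^2)B_k(I-\tau\xi_k\xi_k^\top).$$
The outputs are the points $x_k$.

The map $\ell\mapsto\ell(3-\ell^2)/2$ preserves $[0,1]$ and does not decrease any $\ell$ in it. If $\ell^2\le1/2$, it multiplies $\ell$ by at least $5/4$. By induction on $k$, we have $\|\xi_k\|\le1$, the singular values of $B_k$ lie in $[2^{-k},2^{k+1}]$, $\|x_k\|\le2^k$, and $\|B_k^\top F(x_k)\|\le2^{4T}$. Also, $\xi_k$ is a positive multiple of $B_k^\top F(x_k)$.

Put $\gamma=1/(2\Lambda)$, and suppose that $\|x_k-x^*\|\ge\gamma$ for all $k<T$. Then $\|B_k^\top F(x_k)\|\ge2^{-2T}$. Since $(5/4)^{20}>2^6$, it follows that $\|\xi_k\|^2\ge1/2$. Therefore
$$\frac{\det B_{k+1}}{\det B_k}\le e^{d\tau^2-\tau/2}=e^{-1/(16d)}.\tag{8}$$

Let $\|y-x^*\|\le\gamma/\Lambda$. We claim that $w_k=B_k^{-1}(y-x_k)$ has norm at most $1$ for all $k\le T$. This holds for $k=0$. Next,
$$\langle F(x_k),x_k-y\rangle\ge\|x_k-x^*\|^2-\gamma\|x_k-x^*\|\ge0,$$
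so $\langle\xi_k,w_k\rangle\le0$. Put $b=-\langle\xi_k,w_k\rangle/\|\xi_k\|\in[0,1]$ and $\alpha=\tau\|\xi_k\|\le1/4$. We have $1-\tau\|\xi_k\|^2\ge1-\alpha$ and $(1-\alpha)^2/(1-2\alpha)\le(1+\tau^2)^2$. Splitting $w_k$ into components parallel and orthogonal to $\xi_k$ gives
$$\|w_{k+1}\|^2\le\frac{(b-\alpha)^2+(1-2\alpha)(1-b^2)}{(1-\alpha)^2}=1-\frac{2\alpha b(1-b)}{(1-\alpha)^2}\le1.$$

Thus the last ellipsoid contains a ball of radius $\gamma/\Lambda$. By (8), $(\gamma/\Lambda)^d\le2^de^{-T/(16d)}$, which contradicts the choice of $T$. Hence some $x_k$ is within $\gamma$ of $x^*$.

*Absolute values.* Given $|x|\le2$, put $y_0=0$ and $D_k=2(11/12)^k$. For those $k$ with $D_k\ge2^{5-m}$, compute
$$y_{k+1}=y_k-\frac{D_k}6\left[\sigma\!\left(\frac{y_k-x}8\right)+\sigma\!\left(\frac{y_k+x}8\right)-1\right].$$
We claim that $\big|y_k-|x|\big|\le D_k$. If this holds for $k$, both arguments lie in $[-1,1]$, and the bracket has absolute value at most $3$. If $\big|y_k-|x|\big|\ge2^{3-m}$, the bracket has the sign of $y_k-|x|$ and absolute value at least $1/2$. The step is then directed towards $|x|$, with length between $D_k/12$ and $D_k/2$. Otherwise, the new error is at most $D_k/4+D_k/2$. In both cases it is at most $D_{k+1}$. So $O(m)$ calls compute $|x|$ with error at most $2^{5-m}$.

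*Products.* Let $\Delta(u)=1-|2u-1|$. For $|x|\le1$, we use the identity [14]
$$x^2=|x|-\sum_{j\ge1}4^{-j}\Delta^{\circ j}(|x|).$$
Compute the terms with $j\le m/2$ by the preceding routine. The $j$-th iterate of $\Delta$ has error at most $2^{j+6-m}\le1/2$, so the routine is only applied to numbers in $[-2,2]$. This gives $x^2$ with error $O(2^{-m})$. By polarization and rescaling, we can multiply numbers in $[-U,U]$ with error $O(U^22^{-m})$.

*Error propagation.* The exact ellipsoid method has $\mathrm{poly}$ instructions. All of its values lie in $[-U/2,U/2]$ for some $U=2^{\mathrm{poly}}$. Each instruction, including an evaluation of $F$, is $2^{\mathrm{poly}}$-Lipschitz on values bounded by $U$. None of these bounds involves $m$.

Replace every product by its approximation. By induction over the instructions, all errors are at most $2^{\mathrm{poly}-m}$, provided that they remain below $U/2$. A sufficiently large $m=\mathrm{poly}$ makes every error at most $\gamma/d$. Some output is then within $2\gamma=1/\Lambda$ of $x^*$. ∎

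For the remaining lemmas, fix powers of two $\omega\le P$ with $\log(P/\omega)\le\mathrm{poly}$. Let $\psi:\mathbb R\to\mathbb R$ have all its difference quotients in $[1,\Lambda]$, and put
$$s(r)=\frac{\psi(r)-\psi(-r)}{2r}.$$
We consider programs with one input $t$ that use affine operations and $\mathrm{poly}$ approximate evaluations of $\psi$. An evaluation is *accurate* if its error is at most $\omega/\Lambda$. A run is accurate if all of its evaluations at points of $[-2^{m+1}P,2^{m+1}P]$ are accurate.

**Lemma 4 (Signs from a steep point).** *There is a list of $\mathrm{poly}$ programs, independent of $\psi$, with the following property. Suppose that some $r_0\in[\omega,P]$ satisfies $s(r_0)>2s(r)$ for all $r\in[P,2^{m+1}P]$. Then some program in the list gives a valid answer in every accurate run.*

**Proof.** Let $P'=2^{m+1}P$ and $\beta=1/\log(P'/\omega)$. Let $b$ maximize $s(r)r^\beta$ over $[r_0,P']$. Since $(P'/r_0)^\beta\le2$, the hypothesis gives $b<P$. By maximality,
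$$s(r)\le s(b)(b/r)^\beta\qquad\text{for } b\le r\le P'.\tag{9}$$
Choose an integer power $\lambda$ of $1+\beta/100$, and an integer power $\hat b$ of $10/9$, such that
$$1+\beta/50\le\lambda s(b)\le1+\beta/25,\qquad 6b/5\le\hat b\le4b/3.$$
Since $\lambda\in[1/\Lambda,2]$ and $\hat b\in[\omega,2P]$, there are $\mathrm{poly}$ possible pairs.

The program starts at $y_0=2^m\hat bt$, applies the map
$$H(y)=\tfrac\lambda2\big(\psi(y)-\psi(-y)\big)$$
$\lceil10(m+1)/\beta\rceil$ times, and divides the result by $\hat b$. For $|y|\le P'$, the error in computing $H(y)$ is at most $2\omega/\Lambda\le\beta b/100$.

The map $H$ is odd and increasing. For $6b/5\le y\le P'$, inequality (9) gives
$$H(y)\le(1+\beta/25)(5/6)^\beta y\le(1-\beta/8)y.$$
For $|t|\le1$ we have $|y_0|\le P'$. Using monotonicity when $|y_k|<6b/5$, we see that the computed iterates satisfy
$$|y_{k+1}|\le\max\{6b/5,\ (1-\beta/10)|y_k|\}.$$
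They stay in $[-P',P']$, and the last one has absolute value at most $6b/5\le\hat b$.

If $t\ge2^{-m}$, then $y_0\ge b$. Since $H(y)\ge(1+\beta/50)b$ for $y\ge b$, all iterates remain at least $b$. The answer is then at least $b/\hat b\ge3/4$. The case $t\le-2^{-m}$ is symmetric. ∎

**Lemma 5 (Signs from a flat point).** *For each $a\ge1$ there is a list of $\mathrm{poly}$ programs, independent of $\psi$, each with parameters $\rho\in[\omega,P]$ and $h\in(0,1]$, with the following property. Suppose that*

- *$s(r_0)\le a/16$ for some power of two $r_0\in[\omega,P]$;*
- *$s(P)\ge a/2$;*
- *$s(r)\le32a$ for all $r\in[\omega,4P]$.*

*Then some program in the list gives a valid answer in every accurate run whose input $t$ satisfies*
$$\frac{\psi(y_j+2\rho)-\psi(y_j-2\rho)}{4\rho}\le32a,\qquad y_j=2^jh\rho t,\quad j=0,\dots,m.\tag{10}$$

**Proof.** All implied constants in this proof are absolute.

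*Finding a third derivative.* Fix a smooth even probability density $\chi$ supported on $[-1,1]$, with $\chi\le1$ everywhere and $\chi\ge1/2$ on $[-1/2,1/2]$. Put
$$\bar s(r)=\int\psi'(ru)\chi(u)\,du.$$
Then $s(r/2)/2\le\bar s(r)\le2s(r)$, and hence $\bar s(2P)-\bar s(r_0)\ge a/8$. Let $J=\log(2P/\omega)$. By telescoping, some power of two $\rho\in[r_0,P]$ satisfies
$$\theta:=\frac{\bar s(2\rho)-\bar s(\rho)}a\in\left[\frac1{8J},\,64\right].$$

The function $\chi(u/2)/2-\chi(u)$ is even and has integral zero. It therefore equals $w''$ for a fixed smooth function $w$ supported on $[-2,2]$. Define
$$v(y)=\frac{\psi(\rho y)-\psi(0)}{a\rho},\qquad V(y)=\int v(y+u)w(u)\,du.$$
The function $v$ is increasing and is evaluated with error at most $2/\Lambda$. Since $s(4\rho)\le32a$, we have $|v|\le256$ on $[-4,4]$. Consequently,
$$V''(y)=\int v(y+u)w''(u)\,du,\qquad V'''(0)=\theta,\qquad V^{(4)}=O(1)\text{ on }[-2,2].$$

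*Quadrature.* Divide $[-2,2]$ into $M$ equal cells, where $M=\mathrm{poly}$ is chosen below. In the integrals for $V$ and $V''$, replace $v(y+u)$ on each cell by its computed value at the midpoint of the cell. Call the resulting finite sums $V_0(y)$ and $V_2(y)$.

As $v$ is monotone, these sums approximate $V(y)$ and $V''(y)$ with error $O(1/M)$ for $|y|\le2$. The weights in $V_2$ sum to zero, and their absolute values sum to $O(1)$. Thus, for all $|y|\le2^m$,
$$|V_2(y)|=O\big(1+v(y+2)-v(y-2)\big).\tag{11}$$

*An identity map and a cube.* Let $\hat\theta$ be an integer power of $1+1/M$ in $[\theta,(1+1/M)\theta]$. For $h,h'\in(0,1/2]$, define
$$c(x)=\frac{V_2(hx)-V_2(0)}{h\hat\theta},\qquad
q(x)=\frac{V_0(2h'x)-2V_0(h'x)+2V_0(-h'x)-V_0(-2h'x)}{2h'^3\hat\theta}.$$
For $|x|\le1.1$, Taylor's theorem gives
$$c(x)=x+O\!\left(Jh+\frac J{Mh}\right),\qquad q(x)=x^3+O\!\left(Jh'+\frac J{Mh'^3}\right).$$

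We fix the parameters in the following order, where $c_0$ is a sufficiently small absolute constant.

1. Set $h=c_0/J$. By (10) and (11), $|c(2^jt)|\le B$ for $j=0,\dots,m$, where $1\le B=O(J^2)$ depends only on $J$.
2. Set $\zeta=1/(300B)$ and $h'=c_0\zeta/J$.
3. Take $M=\mathrm{poly}$ large enough that $|c(x)-x|\le0.01$ and $|q(x)-x^3|\le\zeta$ for $|x|\le1.1$.

Only $\rho$ and $\hat\theta$ depend on $\psi$, and they have $\mathrm{poly}$ possible values.

*A sign function of polynomial range.* Consider the map $x\mapsto(3x-q(x))/2$. It is within $\zeta$ of $(3x-x^3)/2$, so it preserves $[-1.01,1.01]$. It maps $x\in[25\zeta,0.9]$ to at least $1.05x$, and $x\in[0.9,1.01]$ to at least $0.97$. The symmetric statements hold for negative $x$.

Iterating this map $O(\log(2B))$ times and dividing by $1.01$ gives a program $S$ such that, for $|x|\le1$,
$$|S(x)|\le1,\qquad\operatorname{sgn}(x)S(x)\ge3/4\ \text{ if }|x|\ge25\zeta=\frac1{12B}.$$

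*Extending the range.* On input $|t|\le1$, put $z_{m+1}=0$, compute
$$z_j=S\!\left(\frac{c(2^jt)+z_{j+1}/4}{2B}\right),\qquad j=m,m-1,\dots,0,$$
and return $z_0$. All arguments of $S$ lie in $[-1,1]$, so $|z_j|\le1$ for every $j$. All evaluations of $\psi$ take place in $[-2^{m+1}P,2^{m+1}P]$.

Suppose that $t\ge2^{-m}$, and choose $j_0\in\{0,\dots,m\}$ with $2^{j_0}t\in[1/2,1]$. At $j=j_0$, the numerator is at least $0.49-1/4>1/6$, so $z_{j_0}\ge3/4$. For $j<j_0$, the numerator is inductively at least $-0.01+3/16>1/6$, so $z_j\ge3/4$. In particular, $z_0\ge3/4$. The case $t\le-2^{-m}$ is symmetric. ∎
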